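\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\mat}[1]{\mathbb{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{frontmatter}

\title{Inverting the discrete curl operator on polyhedral meshes of a ball: linear worst-case time and a parallel algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computation of a discrete vector potential on a polyhedral mesh in $\R^3$ with straight edges, flat faces and known vertex coordinates.
For meshes of a ball, Pitassi, Ghiloni and Specogna gave an algorithm with cubic worst case, observed linear running times, and left a linear worst-case bound open.
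We give a different, deterministic algorithm that takes $O(N)$ time on every such mesh of a ball, preprocessing included.
Here $N$ is the number of nonzero entries of the incidence matrices, and arithmetic operations have unit cost.
The mesh need not be collapsible or shape regular, and its cells need not be convex.
On a polyhedral 3-manifold in $\R^3$ with first Betti number $\beta$ the same algorithm takes $O(N+\beta\,\alpha(g))$ time, where $g\le\beta$ is the largest genus of a boundary component and $\alpha$ is the inverse Ackermann function.
The same bounds hold for finding a 2-chain with prescribed boundary.
For $\beta=0$ we also give a parallel algorithm that takes $O(\log^2N)$ time with $O(N)$ processors.
Both algorithms rest on one criterion, which tells when a field has a potential supported on the edges that meet a given open convex set.
\end{abstract}

\end{frontmatter}

\section{Introduction}

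A vector field on a ball in $\R^3$ is a curl exactly when its divergence vanishes.
In a mimetic or lowest order edge element discretization the field becomes an array $\bm i$ of fluxes through the faces of a mesh $\K$.
A vector potential becomes an array $\bm h$ of circulations along the edges such that
\begin{equation}\label{main}
\mat C\bm h=\bm i,
\end{equation}
where $\mat C$ is the face--edge incidence matrix.
This system has to be solved, for example, to obtain source fields in magnetostatics and eddy current problems.
The analogous systems for the gradient and the divergence are solved in linear time with a spanning tree.
This paper shows that, on a ball, the curl can be inverted in linear time too.

The classical method for \eqref{main} is the tree-cotree technique \cite{WF}.
It sets $\bm h$ to zero on a spanning tree and then repeatedly looks for a face with a single unknown edge.
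It may stall \cite{DS10}.
Pitassi, Ghiloni and Specogna \cite{PGS} proved that a triangulated ball has a spanning tree on which it terminates if and only if the triangulation is collapsible, and non-collapsible balls exist \cite{BL}.
A stalled computation can be continued with symbolic unknowns \cite{DS11} or with linking numbers \cite{AV,ABGS}, at an additional cost.
The main algorithm of \cite{PGS} applies acyclic matchings recursively and solves \eqref{main} on every polyhedral mesh of a ball.
It ran in linear time in all the experiments reported there, but its worst-case bound is cubic.
A guarantee of linear time is posed in \cite{PGS} as an open problem.

Faster bounds are known under further hypotheses.
Linear time suffices when a collapsing sequence is given \cite{CFM}; see \cite{GHLP} for the related discrete Poincar\'e operators.
Convex triangulations have such a sequence \cite{Chi}.
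Black, Maxwell, Nayyeri and Winkelman \cite{BMNW} treat subcomplexes of collapsible complexes.
They reach arbitrary complexes in $\R^3$ by an enlargement that may have quadratic size.
Ding and Zhang \cite{DZ} obtain subquadratic approximate 1-Laplacian solvers for certain well-shaped meshes.
Dey \cite{Dey} computes the height persistence of any complex linearly embedded in $\R^3$ in $O(N\log N)$ time, by sorting the vertices and sweeping a plane.
That work does not solve \eqref{main}, but it is the closest precedent for our use of a sweep.

We make three contributions, for meshes with straight edges, flat faces and known vertex coordinates.

Firstly, in Section~\ref{shells} we characterize the fields that have a potential supported on the edges meeting an open convex set.
The criterion is a family of flux conditions on a graph built from the boundaries of the cells and of the domain.
The complement of the domain is never meshed.

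Secondly, we solve \eqref{main} in $O(N)$ time on every polyhedral mesh of a ball, where $N$ is the size of the incidence matrices (Theorem~\ref{linear}).
This settles the question of \cite{PGS} by means of a new algorithm.
For general topology the bound is $O(N+\beta\,\alpha(g))$, with $\beta$ the first Betti number and $g$ the largest genus of a boundary component.
A direct implementation of a sweep would need sorting and a dynamic connectivity structure, and each of these has a superlinear bound.
We replace both by a static object, which we call a \emph{routing} and construct in Section~\ref{routings}.
The construction adapts the contraction method for minimum spanning trees of planar graphs \cite{CT,Mar} and the evaluation of products along tree paths \cite{Tar,AS}.
The algorithm itself is in Section~\ref{description}.

Thirdly, we show that the long chain of substitutions in a sweep or a collapse can be avoided.
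If $\beta=0$, then \eqref{main} can be solved in $O(\log^2N)$ parallel time with $O(N)$ processors (Theorem~\ref{parallel} in Section~\ref{par}).

We know of no earlier bound of either kind that covers all polyhedral meshes of a ball.
Unlike the algorithm of \cite{PGS}, ours use the vertex coordinates, and we prove nothing new about the running time of that algorithm.
The remaining limitations are listed in Section~\ref{conclusions}.

\section{Notation}\label{notation}

Let $\Omega\subset\R^3$ be a compact connected polyhedron that is a 3-manifold with boundary, for instance a closed polyhedral Lipschitz domain.
Its first Betti number $\beta$ is the sum of the genera of the components of $\partial\Omega$.
We write $g$ for the largest of these genera, and $\alpha\geq1$ for the inverse Ackermann function.

A \emph{polyhedral mesh} $\K$ is a regular cell complex that subdivides $\Omega$.
Its edges are segments, its faces are flat simple polygons, and its volumes are polyhedra homeomorphic to a closed ball.
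Edges and faces are oriented arbitrarily, and volumes are oriented like $\R^3$.
As in \cite{PGS}, $\mat G$, $\mat C$ and $\mat D$ are the edge--vertex, face--edge and volume--face incidence matrices.
We let $N$ be the total number of their nonzero entries.
For a tetrahedral mesh, $N$ is proportional to the number of tetrahedra.
The input consists of these matrices in sparse form, the vertex coordinates and $\bm i$.
Arithmetic operations and comparisons have unit cost.

A face array is \emph{admissible} if its flux vanishes through the boundary of every volume and through every component of $\partial\Omega$.
This is necessary for it to be a curl.
When $\partial\Omega$ is connected, $\bm i$ is admissible exactly when $\mat D\bm i=\bm 0$.

We may assume that all faces are triangles.
Indeed, a simple polygon can be triangulated without new vertices in linear time \cite{Cha91}, or in logarithmic time with linearly many processors \cite{Goo}.
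Orient the triangles of a face $f$ like $f$, and assign $\bm i_f$ to one of them and zero to the others.
This preserves admissibility and changes $N$ by a bounded factor.
The equations of the triangles add up to the equation of $f$, so a solution of the new system restricts to a solution of \eqref{main}.
Volumes are never subdivided.

We compare vertices by the lexicographic order of their coordinates.
For small $\eta>0$ this is the order of the values of the \emph{height} $\ell=x+\eta y+\eta^2z$.
Words such as ``upper'' and ``below'' refer to $\ell$, which is needed only in proofs.
Once the faces are triangles, the coordinates are used only for these comparisons.

Auxiliary graphs have \emph{nodes} and oriented \emph{arcs}.
Walks and connected components disregard the orientations.
A \emph{flow} $\bm w$ is an array on the arcs, and $\dv\bm w$ is the inflow minus the outflow at each node.
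A \emph{flow problem} asks for a flow with prescribed divergence.
A \emph{potential problem} asks for node values with prescribed differences along the arcs.
A solvable problem of either kind is solved in linear time on a spanning forest, by additions and subtractions whose order does not depend on the data.

\section{Shells and balanced fields}\label{shells}

\subsection{Informal introduction}

Suppose that we fix $\bm h$ on all edges below a horizontal plane, so that \eqref{main} holds on the faces below the plane.
This choice need not extend to a solution.
For example, a hole in $\Omega$ may close up above the plane, and then the circulation around the hole is dictated by the flux through its roof.
A wrong choice is noticed only when the roof is reached.

We show that all obstructions are of this kind.
Each comes from one connected part, above the plane, of the boundary of a volume or of $\Omega$.
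A sweep that keeps the residual flux through all these parts equal to zero can therefore always continue.

\subsection{The shell graph}

The \emph{shells} of $\K$ are the boundaries of the volumes, with the normal pointing out of the volume, and the components of $\partial\Omega$, with the normal pointing into $\Omega$.
Shells of the two kinds are regarded as distinct even if they coincide as sets.
Every shell is a closed connected oriented surface.
Immediately behind it, that is, opposite to its normal, lies the interior of a volume or the exterior of $\Omega$.
Every face lies on exactly two shells, which orient it in opposite ways.

A \emph{side} is a pair $(f,S)$, where $f$ is a face of the shell $S$.
We put $\varepsilon(f,S)=1$ if the orientations of $f$ and $S$ agree, and $\varepsilon(f,S)=-1$ otherwise.
A \emph{wedge} is a pair $(e,S)$, where $e$ is an edge of $S$.
Exactly two faces $f$ of $S$ contain $e$, and $\varepsilon(f,S)\mat C_{f,e}$ equals $-1$ for one and $+1$ for the other.
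We regard the wedge as an arc from the first of these two sides to the second.

\begin{definition}[Shell graph, balanced array]
The \emph{shell graph} $\Gamma$ has the sides as nodes and the wedges as arcs.
For a face array $\bm r$ put $\hat{\bm r}(f,S)=\varepsilon(f,S)\bm r_f$.
For a set $A$ of sides let $\hat{\bm r}(A)$ be the sum of these values over $A$.
If $\Gamma_1$ is a graph on the set of all sides, then $\bm r$ is \emph{balanced on} $\Gamma_1$ if $\hat{\bm r}(A)=0$ for every component $A$ of $\Gamma_1$.
\end{definition}

Thus $\Gamma$ is the disjoint union of the dual graphs of the shells, and an array is admissible exactly when it is balanced on $\Gamma$.
The graph has size $O(N)$ and is built in $O(N)$ time by bucket sorting the incidences.
An edge array $\bm h$ defines the flow $\hat{\bm h}(e,S)=\bm h_e$, and the orientation of the wedges gives
\begin{equation}\label{stokes}
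\dv\hat{\bm h}=\widehat{\mat C\bm h}.
\end{equation}

\subsection{Potentials with prescribed support}

For $U\subset\R^3$, let $E_U$ be the set of edges that meet $U$.
Let $\Gamma_U$ be the graph whose nodes are all the sides and whose arcs are the wedges of the edges in $E_U$.
The proof of the next lemma is the classical winding number argument for Alexander duality, carried out inside $U$.

\begin{lemma}\label{convex}
Let $U$ be open and convex.
A face array $\bm r$ equals $\mat C\bm h$ for some $\bm h$ supported on $E_U$ if and only if it is balanced on $\Gamma_U$.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{stokes}.
For sufficiency it is enough to show that $\bm r^T\bm x=0$ for every 2-chain $\bm x$ whose boundary $\mat C^T\bm x$ vanishes on $E_U$.

Let $X$ be the union of the faces.
A closed polygon $\gamma\subset U$ in general position bounds a cone $\Delta\subset U$ in general position.
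The intersection numbers satisfy $\gamma\cdot\bm x=\pm\,\Delta\cdot\partial\bm x=0$, because the support of $\partial\bm x$ misses $U$.
Hence, by counting crossings along paths from a base point, we obtain a locally constant function $\psi$ on $U\setminus X$ that decreases by $\bm x_f$ when a face $f$ is crossed in the direction of its normal.

Let $(f,S)$ be a side such that $f$ meets $U$.
The part of the relative interior of $f$ that lies in $U$ is nonempty and convex.
So $\psi$ has a single value $\psi(f,S)$ immediately behind $S$ along this part.
The jump condition reads
\begin{equation}\label{jump}
\bm x_f=\sum_{S\supset f}\varepsilon(f,S)\,\psi(f,S).
\end{equation}
If $f$ misses $U$, its two sides are isolated in $\Gamma_U$, and we give them any values satisfying \eqref{jump}.

Now let $(e,S)$ be an arc of $\Gamma_U$, and take a point of $U$ in the relative interior of $e$.
Near this point the two faces of $S$ at $e$ enclose an open dihedral sector behind $S$.
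The sector lies inside a volume or outside $\Omega$, so it misses $X$.
Therefore $\psi$ has the same value at both ends of the arc.
It follows that $\psi$ has a constant value $\psi(A)$ on each component $A$ of $\Gamma_U$.
By \eqref{jump}, $\bm r^T\bm x=\sum_A\psi(A)\,\hat{\bm r}(A)=0$.
\end{proof}

For $U=\R^3$ we recover the known fact that \eqref{main} is solvable for every admissible $\bm i$.
We shall also apply the lemma to small balls, half-spaces and slabs.
An edge, face or side is \emph{at} a vertex $v$ if it contains $v$.

\begin{lemma}\label{star}
Let $\bm d$ be admissible and supported on the faces at $v$.
Then $\bm d=\mat C\bm k$ for some $\bm k$ supported on the edges at $v$.
Such a $\bm k$ is found by solving a potential problem with one arc for each face at $v$.
\end{lemma}

\begin{proof}
Let $U$ be a small ball around $v$, so that $E_U$ consists of the edges at $v$.
Since a shell is a surface, its sides at $v$, if there are any, form one component of $\Gamma_U$.
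All other sides are isolated.
So $\bm d$ is balanced on $\Gamma_U$, and Lemma~\ref{convex} gives $\bm k$.
If the edges at $v$ are oriented away from $v$, the equation of each face at $v$ prescribes the difference of $\bm k$ on its two edges at $v$.
\end{proof}

\section{Routings}\label{routings}

The \emph{level} $\lambda(a)$ of a wedge $a=(e,S)$ is the upper end of $e$.
For a graph $H$ whose arcs have levels, $H_{\ge v}$ and $H_{>v}$ are obtained by keeping all nodes and only the arcs of level $\ge v$ or $>v$, respectively.
Note that $\Gamma_{\ge v}$ and $\Gamma_{>v}$ are graphs $\Gamma_U$ for open upper half-spaces $U$.

The sweep will store its residual as the divergence of a flow, and will have to move this flow from lower to higher levels.
Moving it along paths of $\Gamma$ could be expensive, so we add shortcuts.

\begin{definition}[Routing]
A \emph{routing} consists of a graph $\Gamma'\supset\Gamma$ on the same nodes, whose new arcs also have mesh vertices as levels, a forest $T\subset\Gamma'$ containing all nodes, and a walk $P(a)$ in $\Gamma'$ for each arc $a\notin T$, such that:
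\begin{enumerate}
\item[(R1)] the ends of each arc $a$ of $\Gamma'$ are connected in $\Gamma_{\ge\lambda(a)}$;
\item[(R2)] $P(a)$ leads from the tail of $a$ to its head and has at most two arcs, all of level $\ge\lambda(a)$;
\item[(R3)] the relation ``$b$ occurs in $P(a)$'' has no directed cycle.
\end{enumerate}
The \emph{size} of the routing is the number of arcs of $\Gamma'$.
\end{definition}

By (R2) and (R3), each arc expands into a walk in $T$ whose levels are at least its own.
Together with (R1) this shows that
\begin{equation}\label{same}
\Gamma_{>v},\ \Gamma'_{>v}\text{ and }T_{>v}\text{ have the same components,}
\end{equation}
and the same is true with $\ge v$ in place of $>v$.

For shells of positive genus we use two known results.
A maximum spanning forest of a graph with $O(n)$ nodes and arcs can be found deterministically in $O(n\,\alpha(n))$ time, using only comparisons of weights \cite{Cha00}.
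If the $n$ nodes of a tree carry elements of a semigroup, then after $O(n)$ preprocessing the product along any path can be formed in $O(\alpha(n))$ steps, using only the semigroup operation on the elements \cite[Section~3]{AS}.
Neither result is needed when $\beta=0$.

\begin{lemma}\label{routing}
A routing of size $O(N+\beta\,\alpha(g))$ can be constructed in $O(N+\beta\,\alpha(g))$ time.
\end{lemma}

\begin{proof}
We treat each shell $S$, of genus $g_S$, separately.
We maintain a graph $H$, which at first is the dual graph of $S$.
An arc leaves $H$ either by entering $T$ or by receiving its walk.
Walks are always read in the direction required by (R2).

\emph{Cleaning.}
Give every loop the empty walk and delete it.
In each class of parallel arcs keep an arc $b$ of highest level, and delete every other arc $a$ of the class with $P(a)=(b)$.
Delete isolated nodes from $H$.
After renumbering the nodes, bucket sorting does all this in time linear in the size of $H$.

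\emph{Contraction.}
Let $H$ be clean, with $n$ nodes.
It is a simple graph and a minor of the dual graph of $S$, so it embeds in $S$.
By Euler's formula it has at most $3n+6g_S$ arcs.
Suppose that $n>0$ and $n\ge6g_S$.
Then there are at most $4n$ arcs, so at least $n/2$ nodes have degree at most $15$.
Among them choose greedily a set $Z$ of at least $n/32$ pairwise nonadjacent nodes.

For each $u\in Z$ take an arc $a_u$ of highest level at $u$.
Let $u'$ be its other end, and put $a_u$ into $T$.
For every other arc $b$ at $u$, with other end $y$, create an arc $b'$ between $u'$ and $y$ of level $\lambda(b)$, and set $P(b)=(a_u,b')$.
Delete $u$ and its arcs from $H$.
This contracts $a_u$.
Since $\lambda(a_u)\ge\lambda(b)$, condition (R2) holds for $b$, and (R1) passes from $a_u$ and $b$ to $b'$.

We alternate cleaning and contraction as long as $n>0$ and $n\ge6g_S$.
A contraction and the following cleaning take $O(n)$ time and leave at most $31n/32$ nodes.
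So the total time, and the number of new arcs, are linear in the size of $S$.
If $g_S=0$, the process ends with $H$ empty.

\emph{The remaining graph.}
Otherwise $H$ has $O(g_S)$ nodes and arcs.
Compute a spanning forest $T_H$ that is maximum with respect to the levels, and add it to $T$.
For every other arc $a$ of $H$, all arcs on the path in $T_H$ between the ends of $a$ have level $\ge\lambda(a)$.

Form these paths as words in the free monoid on the arcs of $T_H$, by the method of \cite{AS}.
To do so, subdivide each arc by a node carrying that arc as a letter, and let the old nodes carry the empty word.
A product is recorded by two pointers to its factors, so the time is $O(g_S\,\alpha(g_S))$.
Discard the products that contribute to none of the required words, and skip multiplications by the empty word.
Each remaining product is a subword of a path, hence itself a path in $T_H$.
Represent it by a new arc between the ends of this path.
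The level of the new arc is the lowest level on the path, and its walk consists of the two arcs representing its factors.
Finally, for an arc $a$ of $H$ outside $T_H$, let $P(a)$ be the arc representing its path.
Conditions (R1) and (R2) hold for all these arcs.

It remains to check (R3) and that $T$ is a forest.
A walk assigned in a cleaning or a contraction uses only arcs of $T$ and arcs that are still in $H$ after that operation.
In the last phase, a walk uses only arcs that represent paths, and the walk of such an arc uses arcs that represent shorter paths.
This gives (R3).
Each $a_u$ joins $u$ to a node that stays in $H$ longer than $u$.
So these arcs form rooted trees, and $T_H$ joins only roots of such trees.
Hence $T$ is a forest.
The bounds follow by summing over the shells, because volumes have spherical shells.
\end{proof}

\section{Algorithm description}\label{description}

We first show that the sweep can always pass one vertex.
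We then implement it with a routing and remove the need to sort the vertices.

\subsection{Passing a vertex}

\begin{lemma}\label{step}
Let $\bm r$ be balanced on $\Gamma_{\ge v}$.
Consider the following equations for an array $\bm d$ supported on the faces at $v$:
\begin{equation}\label{local}
\hat{\bm d}(A)=\hat{\bm r}(A)\qquad\text{for every component $A$ of }\Gamma_{>v}.
\end{equation}
\begin{enumerate}
\item[(a)] The equations have a solution. In particular, $\hat{\bm r}(A)=0$ if $A$ has no side at $v$.
\item[(b)] Every solution $\bm d$ is admissible.
\item[(c)] Let $\bm d=\mat C\bm k$ be a solution, with $\bm k$ supported on the edges at $v$. Let $\bm k'$ be the part of $\bm k$ on the edges with upper end $v$. Then $\bm r-\mat C\bm k'$ is balanced on $\Gamma_{>v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{convex}, $\bm r=\mat C\bm h$ with $\bm h$ supported on the edges with upper end $\ge v$.
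Let $\bm h'$ be its part on the edges with upper end $v$.
Then $\mat C\bm h'$ is supported on the faces at $v$, and $\bm r-\mat C\bm h'=\mat C(\bm h-\bm h')$ is balanced on $\Gamma_{>v}$.
This proves (a).

Adding the equations of the components in one shell shows that $\bm d$ and $\bm r$ have the same flux through that shell.
This flux is zero, which proves (b).

For (c), write $\bm r-\mat C\bm k'=(\bm r-\bm d)+\mat C(\bm k-\bm k')$.
The first term is balanced on $\Gamma_{>v}$ by \eqref{local}.
So is the second, because $\bm k-\bm k'$ is supported on edges with upper end $>v$.
\end{proof}

Each unknown $\bm d_f$ occurs in exactly two equations of \eqref{local}, one for each side of $f$, and with opposite signs.
Thus \eqref{local} is a flow problem with one arc for each face at $v$.

\subsection{A sweep without sorting}

Fix a routing.
A \emph{$v$-piece} is a component of the forest obtained from $T$ by deleting the arcs of level $v$, and only those.
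We say that $v$ \emph{feeds} $v'$ if $v'>v$ and some walk $P(a)$ with $\lambda(a)=v$ contains an arc of level $v'$.
This relation is acyclic.

To \emph{push} an arc $a\notin T$ in a flow $\bm w$ means to send the amount $\bm w_a$ along $P(a)$ and to set $\bm w_a=0$.
Pushing does not change $\dv\bm w$.
By (R3), we can order the arcs so that $a$ precedes every arc of $P(a)$, and we always push in this order.

\begin{algorithm}[H]
\caption{Discrete vector potential of an admissible array $\bm i$}\label{algo}
\begin{algorithmic}[1]
\State build $\Gamma$ and a routing $(\Gamma',T,P)$
\State solve $\dv\bm w=\hat{\bm i}$ on $\Gamma$; set $\bm w=0$ on the new arcs and $\bm h=\bm 0$
\For{each vertex $v$, in any order in which $v$ precedes the vertices it feeds}
\State for each $v$-piece $B$ with a side at $v$, let $\mu(B)$ be the net flow of $\bm w$ into $B$ along the arcs of level $v$\label{lread}
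\State find $\bm d$ on the faces at $v$ with $\hat{\bm d}(B)=\mu(B)$ for all these $B$\label{lflow}
\State find $\bm k$ on the edges at $v$ with $\mat C\bm k=\bm d$\label{lpot}
\State for each edge $e$ with upper end $v$, set $\bm h_e=\bm k_e$ and subtract $\bm k_e$ from $\bm w$ on every wedge of $e$\label{lset}
\State push all arcs of level $v$ that are not in $T$\label{lpush}
\EndFor
\State \textbf{return} $\bm h$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{linear}
Let $\K$ be a polyhedral mesh as in Section~\ref{notation}, and let $\bm i$ be admissible.
Algorithm~\ref{algo} returns a solution of \eqref{main} in $O(N+\beta\,\alpha(g))$ time.
In particular, the time is $O(N)$ if $\Omega$ is a ball, and more generally if $g=O(1)$ or $\beta=O(N/\alpha(N))$.
\end{theorem}

\begin{proof}
\emph{Correctness in increasing order.}
Suppose first that the vertices are processed in increasing order.
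Put $\bm r=\bm i-\mat C\bm h$.
We claim that, before $v$ is processed,
\begin{equation}\label{inv}
\dv\bm w=\hat{\bm r},\qquad \bm w=0\text{ on all arcs of level}<v.
\end{equation}
The initial flow exists because $\bm i$ is admissible, and it satisfies \eqref{inv} for the lowest vertex.

Assume \eqref{inv} for $v$.
By \eqref{same}, $\bm r$ is balanced on $\Gamma_{\ge v}$.
Moreover, for each component $A$ of $\Gamma_{>v}$, the number $\hat{\bm r}(A)$ is the net flow into $A$ along the arcs of level $v$.
Again by \eqref{same}, a $v$-piece $B$ is a union of such components, so $\mu(B)=\sum_{A\subset B}\hat{\bm r}(A)$.

At most one of the components $A\subset B$ contains a side at $v$.
Indeed, two sides at $v$ in $B$ lie on the same shell.
They are connected by wedges of edges at $v$, and these have level $\ge v$.
So the path between them in $T$ has only levels $\ge v$.
This path stays in $B$, so all its levels are $>v$, and the two sides lie in the same $A$.

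By Lemma~\ref{step}(a) the other components contribute zero to $\mu(B)$.
Hence the equations in line~\ref{lflow} are exactly the nontrivial equations of \eqref{local}.
By Lemmas~\ref{step} and~\ref{star}, lines~\ref{lflow} and~\ref{lpot} can be carried out, and after line~\ref{lset} the new residual $\bm r$ is balanced on $\Gamma_{>v}$.
The identity $\dv\bm w=\hat{\bm r}$ is preserved by \eqref{stokes}.

After line~\ref{lpush}, $\bm w$ is supported on the arcs of level $>v$ and the arcs of $T$ of level $v$.
Let $a$ be an arc of the latter kind, and let $Q$ be the component of $T-a$ that contains its head.
By \eqref{same}, $Q$ is a union of components of $\Gamma_{>v}$, and no arc of level $>v$ has exactly one end in $Q$.
No arc of $T$ other than $a$ has exactly one end in $Q$ either.
Therefore $\bm w_a=\hat{\bm r}(Q)=0$.
This proves \eqref{inv} for the next vertex.
After the last vertex we have $\bm w=\bm 0$, and hence $\mat C\bm h=\bm i$.

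\emph{Independence of the order.}
Fix in advance the spanning forests used in lines~\ref{lflow} and~\ref{lpot}; they depend only on $v$ and the routing.
The computation at $v$ then depends only on the values of $\bm w$ at level $v$.
Its only effect on other levels is to add amounts to arcs whose levels are fed by $v$.
In any allowed order, all vertices that feed $v$ are processed before $v$.
By induction on the height of $v$, the computation at $v$ receives the same values as in increasing order.
So the output is the same.

\emph{Running time.}
Let $M=O(N+\beta\,\alpha(g))$ be the size of the routing given by Lemma~\ref{routing}.
The feeding relation and the relation in (R3) have $O(M)$ pairs.
Topological sorting yields both orders in $O(N+M)$ time, and one more pass distributes the ordered arcs into lists by level.

We need the $v$-piece of a node $s$ only if $s$ is a side at $v$ or an end of an arc of level $v$.
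There are $O(N+M)$ such pairs $(s,v)$, and one depth-first search of $T$ handles all of them.
Keep a stack for each mesh vertex.
When the search descends an arc of level $v$, put the arc on the stack of $v$, and remove it on return.
When the search is at $s$, the top of the stack of $v$ names the $v$-piece of $s$.
If that stack is empty, the root of the current tree serves as the name.

With these names, lines~\ref{lread}--\ref{lpush} take time proportional to the number of faces at $v$ plus the number of arcs of level $v$.
The sum over all $v$ is $O(N+M)$.
\end{proof}

The theorem also covers the systems on which the tree-cotree technique stalls.
Given any spanning tree of the edges, we can subtract from $\bm h$ the gradient that agrees with it on the tree, in $O(N)$ time.
On a ball, the result is the unique solution of \eqref{main} that vanishes on that tree.

The transposed system is the problem of homological Seifert surfaces studied in \cite{ABGS}.

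\begin{corollary}
Given a 1-chain $\bm z$ of $\K$, one can decide in $O(N+\beta\,\alpha(g))$ time whether it is a boundary and, if so, find a 2-chain $\bm x$ with $\mat C^T\bm x=\bm z$.
If $\bm z$ is integral, so is $\bm x$.
\end{corollary}

\begin{proof}
Algorithm~\ref{algo} applies to $\bm i$ a sequence of additions and subtractions that depends only on the mesh.
This sequence defines an integer matrix $\mat R$, and $\mat C\mat R\mat C=\mat C$ by Theorem~\ref{linear}.
Running the sequence backwards, with each operation transposed, applies $\mat R^T$ within the same time bound; this is the transposition principle \cite[Chapter~13]{BCS}.
Put $\bm x=\mat R^T\bm z$.
If $\bm z=\mat C^T\bm y$, then $\mat C^T\bm x=(\mat C\mat R\mat C)^T\bm y=\bm z$.
So it suffices to test whether $\mat C^T\bm x=\bm z$.
\end{proof}

\section{A parallel algorithm}\label{par}

In Algorithm~\ref{algo} each vertex may have to wait for the previous one.
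We now cut the mesh by a horizontal plane and make the two halves independent.
Throughout this section $\beta=0$, so every shell is a sphere.
To keep the subproblems small we contract what does not change within them, an idea familiar from offline dynamic graph algorithms \cite{Epp}.

\subsection{Problems on slabs}

Number the vertices $1,\dots,n$ in increasing order, and orient all edges upward.
Choose numbers $t_0<\ell(1)<t_1<\dots<\ell(n)<t_n$.
For an interval $I=\{p,\dots,q\}$ let $U_I$ be the open slab $t_{p-1}<\ell<t_q$.
We write $E_I$ and $\Gamma_I$ for $E_{U_I}$ and $\Gamma_{U_I}$.

An edge or face is \emph{$I$-active} if it has a vertex in $I$.
It is \emph{$I$-long} if it meets $U_I$ but is not $I$-active.
An $I$-long face has exactly two edges in $E_I$.
Both are $I$-long, and they occur in its boundary with opposite signs.
If $J\subset I$, every $I$-long edge or face is $J$-long, and every edge or face that meets $U_J$ is $I$-long or $I$-active.

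Let $W_I$ be the set of edges of $I$-active faces, and let $n_I$ be the number of pairs $(v,f)$ with $v\in I$ and $f$ a face at $v$.
We use two further graphs:
\begin{itemize}
\item $\Gamma_I^\circ$ has all sides as nodes, and the wedges of the $I$-long edges as arcs;
\item $\Lambda_I$ has all mesh edges as nodes, and each $I$-long face is an arc between its two $I$-long edges.
\end{itemize}
These graphs may be large, and we never store them.
We store only the \emph{partitions of $I$}: the partition of the sides of $I$-active faces by the components of $\Gamma_I^\circ$, and the partition of $W_I$ by the components of $\Lambda_I$.
They have size $O(n_I)$.

\begin{definition}
An \emph{$I$-problem} is a face array $\bm r$ that is supported on the $I$-active faces and balanced on $\Gamma_I$.
A \emph{solution} is an array $\bm h$ supported on $E_I$ with $\mat C\bm h=\bm r$.
To \emph{solve} the problem is to list the values of some solution on $W_I$.
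\end{definition}

Solutions exist by Lemma~\ref{convex}.
For $I=\{1,\dots,n\}$ this is problem \eqref{main}, and both partitions consist of singletons.

Split $I$ into $J=\{p,\dots,m\}$ and $J'=\{m+1,\dots,q\}$, and let $\Pi$ be the plane $\ell=t_m$.
A shell meets $\Pi$ in disjoint simple closed curves.
The sides of the shell that are crossed by one of these curves form a \emph{ring}.
The rings are the components of $\Gamma_\Pi$ other than the isolated nodes.

Each of the graphs $\Gamma_J$, $\Gamma_{J'}$, $\Gamma_J^\circ$, $\Gamma_{J'}^\circ$ and $\Gamma_\Pi$ is obtained from $\Gamma_I^\circ$ by adding wedges of $I$-active edges.
These wedges join sides of $I$-active faces.
Likewise, $\Lambda_J$ and $\Lambda_{J'}$ are obtained from $\Lambda_I$ by adding $I$-active faces as arcs.
We can therefore contract the classes of the partitions of $I$ and compute connected components in graphs of size $O(n_I)$.
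This tells us how each of the seven graphs partitions the sides of $I$-active faces or the set $W_I$, as appropriate.
In particular, it gives the partitions of $J$ and $J'$.

\subsection{Splitting and reducing a problem}

\begin{lemma}\label{split}
Let $\beta=0$, and let $\bm r$ be an $I$-problem.
By solving two flow problems of size $O(n_I)$ we can write $\bm r=\bm r_J+\bm r_{J'}$, where both terms are supported on the $I$-active faces, $\bm r_J$ is balanced on $\Gamma_J$, and $\bm r_{J'}$ is balanced on $\Gamma_{J'}$.
\end{lemma}

\begin{proof}
Let $\bm r^-$ be the part of $\bm r$ on the faces entirely below $\Pi$.
We look for $\bm r_J=\bm r^-+\bm\rho$, with $\bm\rho$ supported on the $I$-active faces that cross $\Pi$.
Every ring $\sigma$ lies in one component of $\Gamma_J$ and in one component of $\Gamma_{J'}$.
So the two balance conditions are
\begin{equation}\label{rings}
\sum_{\sigma\subset A}\hat{\bm\rho}(\sigma)=-\widehat{\bm r^-}(A),
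\qquad
\sum_{\sigma\subset A'}\hat{\bm\rho}(\sigma)=\widehat{(\bm r-\bm r^-)}(A'),
\end{equation}
for all components $A$ of $\Gamma_J$ and $A'$ of $\Gamma_{J'}$.

Some $\bm\rho^*$ satisfies them.
To see this, take a solution $\bm h$ and let $\bm h'$ be its part on the edges with lower end in $J'$.
Then $\bm h'$ is supported on $E_{J'}$, and $\bm h-\bm h'$ on $E_J$.
The array $\mat C\bm h'$ is supported on $I$-active faces and vanishes on the faces below $\Pi$.
Hence $\mat C(\bm h-\bm h')=\bm r-\mat C\bm h'$ is supported on $I$-active faces and equals $\bm r$ on the faces below $\Pi$.
It vanishes on the faces above $\Pi$, since these have no edge in $E_J$.
So it has the form $\bm r^-+\bm\rho^*$, and Lemma~\ref{convex} gives both balance conditions.

Regard \eqref{rings} as a system for the numbers $\hat{\bm\rho}(\sigma)$.
It is a flow problem on the bipartite graph $Y$ whose nodes are the components of $\Gamma_J$ and of $\Gamma_{J'}$, and whose arcs are the rings.
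We claim that $Y$ is a forest.
For a component $A$ of $\Gamma_J$, the union of the sets $f\cap U_J$ over the sides $(f,S)\in A$ is connected and misses $\Pi$.
The same holds for $\Gamma_{J'}$ and $U_{J'}$.
A cycle of $Y$ through a ring $\sigma$ would therefore give a path in its shell from one bank of the curve of $\sigma$ to the other, meeting $\Pi$ only on other curves.
This contradicts the Jordan curve theorem, because the shell is a sphere.

Hence the flow problem on $Y$ has only one solution, namely the numbers $\widehat{\bm\rho^*}(\sigma)$.
They vanish on the rings with no side of an $I$-active face.
We delete those rings, and the nodes of $Y$ with no such side, whose equations are trivial.
Solving what remains, a problem of size $O(n_I)$, gives the numbers $\widehat{\bm\rho^*}(\sigma)$.

It remains to find any $\bm\rho$, with the required support, such that $\hat{\bm\rho}(\sigma)=\widehat{\bm\rho^*}(\sigma)$ on the remaining rings.
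Each unknown $\bm\rho_f$ occurs in two of these equations, with opposite signs.
This is the second flow problem.
It is solvable, since $\bm\rho^*$ solves it, and each of its solutions satisfies \eqref{rings}.
\end{proof}

The array $\bm r_J$ is not yet a $J$-problem, since it may be nonzero on $J$-long faces.
The next lemma corrects this, and it applies equally to $J'$.

\begin{lemma}\label{reduce}
By solving a potential problem of size $O(n_I)$ we can find the values on $W_I$ of an array $\bm k_J$, supported on $E_J$, such that $\bm r_J-\mat C\bm k_J$ is a $J$-problem.
From the values on $W_J$ of a solution of this $J$-problem, we can read off the values on $W_I$ of a solution.
\end{lemma}

\begin{proof}
We ask for $\bm k_J$ supported on the $J$-long edges, with $(\mat C\bm k_J)_f=(\bm r_J)_f$ for every $J$-long face $f$.
This is a potential problem on $\Lambda_J$.
It is solvable: by Lemma~\ref{convex}, $\bm r_J$ has a potential supported on $E_J$, and we may keep only its part on the $J$-long edges.

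The prescribed differences vanish on the arcs of $\Lambda_I$.
So we contract the components of $\Lambda_I$ and solve the problem on the $O(n_I)$ remaining arcs.
We put $\bm k_J=0$ on the components that none of these arcs touches; the other components consist of $J$-long edges.
Then $\bm r_J-\mat C\bm k_J$ is balanced on $\Gamma_J$.
It vanishes on the $J$-long faces and on the faces that miss $U_J$, so it is a $J$-problem.
Its entries are computed from the values of $\bm k_J$ on $W_J\subset W_I$.

Let $\bm h_J$ be a solution of this problem.
It is constant on each component of $\Lambda_J$.
Consider a component that misses $W_J$ and on which $\bm h_J\ne0$.
Its edges lie in $E_J$ and belong to no $J$-active face.
So every face containing one of them is $J$-long, and contains two of them with opposite signs.
We may therefore replace $\bm h_J$ by zero on this component without changing $\mat C\bm h_J$ or the values on $W_J$.
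After these replacements, the value on an edge of $W_I$ is the value on any edge of $W_J$ in the same component of $\Lambda_J$, and it is zero if there is no such edge.
\end{proof}

We use the CRCW PRAM, in which an arbitrary processor succeeds in a concurrent write.
For inputs of total size $O(N)$, each of the following takes $O(\log N)$ time with $O(N)$ processors: sorting \cite{Col}; connected components and spanning forests \cite{SV,TV}; and sums over all subtrees or all root paths of a forest, by Euler tours and prefix sums \cite{TV}.
The same bounds therefore hold for solvable flow and potential problems.

\begin{theorem}\label{parallel}
Let $\K$ be a polyhedral mesh as in Section~\ref{notation} with $\beta=0$, for example any mesh of a ball.
For every admissible $\bm i$, a solution of \eqref{main} can be computed on a CRCW PRAM in $O(\log^2N)$ time with $O(N)$ processors, preprocessing included.
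\end{theorem}

\begin{proof}
Triangulate the faces, build $\Gamma$ and sort the vertices.
Starting from $I=\{1,\dots,n\}$, solve an $I$-problem $\bm r$ as follows.

If $I=\{v\}$, then $\bm r$ is admissible and supported on the faces at $v$, and Lemma~\ref{star} solves it.
Otherwise split $I$ into halves $J$ and $J'$, compute their partitions, and apply Lemmas~\ref{split} and~\ref{reduce}.
Solve the resulting $J$-problem and $J'$-problem simultaneously, with solutions $\bm h_J$ and $\bm h_{J'}$.
Then
\[
\bm h=\bm k_J+\bm h_J+\bm k_{J'}+\bm h_{J'}
\]
is supported on $E_I$ and satisfies $\mat C\bm h=\bm r_J+\bm r_{J'}=\bm r$.
Lemma~\ref{reduce} supplies its values on $W_I$.

The recursion has depth $O(\log N)$.
The intervals at one depth are disjoint, so their numbers $n_I$ add up to $O(N)$.
On the way down and on the way up, each depth needs a bounded number of the operations listed above, applied to the disjoint union of its subproblems.
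Each depth thus takes $O(\log N)$ time with $O(N)$ processors.
\end{proof}

\section{Conclusions}\label{conclusions}

On every polyhedral mesh of a ball with straight edges, flat faces and known coordinates, the discrete curl can be inverted in linear worst-case time, and in polylogarithmic parallel time with linearly many processors.
Non-collapsibility stops the tree-cotree technique, but it does not affect the order of complexity of \eqref{main}.

Several questions remain open.
For boundary components of very large genus our sequential bound contains the term $\beta\,\alpha(g)$, and we do not know whether it can be removed.
The parallel algorithm needs $\beta=0$, since otherwise the graph $Y$ may have cycles.
Both algorithms use a vertex order that comes from an embedding, so they do not cover triangulated balls given only by their incidence matrices.
Finally, our bounds count exact arithmetic operations.
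We have not analyzed rounding errors or carried out numerical experiments.

\end{document}
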